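# Off-Policy Evaluation with Hidden Factored Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed importance sampling (IS) avoids the exponential variance of off-policy evaluation in a factored action space, but it must be given the factorisation. We ask what remains possible when a factorisation into $D$ sub-actions exists and none of it is known, not even which actions share a sub-action. We propose an "extrapolated" IS estimator that uses only the two joint policies, the logged trajectories and an overlap bound. Its bias does not depend on $D$, and its variance is polynomial in $D$. We prove that its polynomial degree is asymptotically optimal among all estimators. If the probability ratios within each factor differ by at most a factor $\kappa$, the number of length-$T$ trajectories needed is $D^{(\mu+o(1))T}$, where $\mu=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$, as $T\to\infty$ with $T=D^{o(1)}$. Below this threshold, no estimator improves asymptotically on a constant guess in the worst case. We also determine how the exponent depends on the accuracy.

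## 1 Introduction

Off-policy evaluation (OPE) predicts the return of a new policy from trajectories logged under an old one. Its basic tool is importance sampling (Precup et al., 2000). When an action combines $D$ simultaneous decisions, the IS weight of a $T$-step trajectory is a product of $DT$ ratios, and its variance can grow exponentially in $DT$.

Rebello et al. (2023) showed how to avoid this when transitions, rewards and policies all factorise over sub-actions. Their decomposed estimators weight each sub-reward by the ratios of its own factor. They emphasise that the factorisation must be supplied explicitly and may be hard to derive. This raises a different question from how to find it: *does the mere existence of a factorisation help?* Suppose that actions are opaque identifiers, rewards are observed only in total, and no action appears twice in the data. It is not apparent that anything better than ordinary IS is available.

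In this paper we show that much of the benefit survives, and we determine how much. The starting point is that a geometric mixture of two product distributions is a product distribution in the same coordinates. We can therefore move from the behaviour policy to the evaluation policy through factored policies without knowing the factors. Along this path, the policy value is analytic on a complex domain that does not shrink as $D$ grows. Our contributions are:

- We define an IS estimator that needs no action factorisation, state abstraction or sub-rewards. At fixed horizon and accuracy, it needs polynomially many trajectories in $D$.
- We prove lower bounds for all estimators, and obtain the exact leading exponent of the sample complexity in terms of horizon, accuracy and overlap.
- We show that long-horizon evaluation has an all-or-nothing threshold at $D^{\mu T}$ trajectories.

## 2 Related Work

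**Factored Actions in OPE.** We use the factorisation conditions of S. Tang et al. (2022), on which Rebello et al. (2023) built. For slates, the pseudoinverse estimator dispenses with observed sub-rewards (Swaminathan et al., 2017; Vlassis et al., 2021). Product-form estimators (Kuntz et al., 2022) and subset ratios (Le Bail et al., 2026) also exploit components. All of these are given the components. Hallak et al. (2015) and Zhao et al. (2026) learn unknown dependence or sparsity among observed state variables. Other methods use a supplied action embedding (Saito & Joachims, 2022) or fit an abstraction (Kiyohara et al., 2024). Without structure, IS-type rates are minimax optimal (Wang et al., 2017). We know of no earlier guarantee, or lower bound, for a factorisation whose coordinates are themselves unknown.

**Tempering and Extrapolation.** Geometric paths are standard in Monte Carlo (Neal, 2001), and cumulant expansions along them go back to Zwanzig (1954). Closest in spirit, Xi et al. (2025) show that tempered posterior expectations are analytic and extrapolate them. Y. Tang et al. (2020) expand values along the arithmetic path between policies, with convergence guaranteed when the policies are close in total variation. Truncating a series after a change of variable in a zero-free region is the interpolation method of Barvinok (2016). Our additions are the dimension-free bounds supplied by a hidden factorisation, and the proof that the resulting exponent is optimal.

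**Lower-Bound Techniques.** We combine moment matching (Lepski et al., 1999; Wu & Yang, 2016) with a random relabelling of a large space, as in Foster et al. (2022). The sharp constant comes from the phenomenon behind the incomplete polynomials of Lorentz (1977): a polynomial with a zero of high order is tiny on a whole interval.

## 3 Preliminaries

**Markov Decision Processes.** We consider MDPs with finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, horizon $T$, discount $\gamma\in[0,1]$ and any initial distribution. Given $(s_t,a_t)$, the reward $R_t$ is drawn independently of the past and the next state, with mean $r(s_t,a_t)$. The return $J=\sum_{t=1}^T\gamma^{t-1}R_t$ lies in $[0,1]$.

**Off-Policy Evaluation.** We observe $N$ independent trajectories of a known behaviour policy $\pi_b$. We estimate $V_{\pi_e}=\mathbb E_{\pi_e}[J]$ for a known evaluation policy $\pi_e$. Write $\rho(a|s)=\pi_e(a|s)/\pi_b(a|s)$. Unmarked expectations are under $\pi_b$.

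**Hidden Factored Action Spaces.** Our first assumption imposes the factorisation conditions used by Rebello et al. (2023), but only asserts that the objects in them exist.

**Assumption 1** (Hidden Factorisation). There are a bijection $a\mapsto(a^1,\dots,a^D)$ from $\mathcal A$ to a product $\prod_d\mathcal A^d$, and a map $\phi(s)=(z^1,\dots,z^D)$, such that

$$
\sum_{s':\,\phi(s')=z'}P(s'|s,a)=\prod_{d}P^d(z'^d|z^d,a^d),\qquad r(s,a)=\sum_d r^d(z^d,a^d),
$$

and $\pi(a|s)=\prod_d\pi^d(a^d|z^d)$ for both $\pi=\pi_b$ and $\pi=\pi_e$. The estimator is given none of the bijection, $\phi$, $P^d$, $r^d$ or $\pi^d$.

**Assumption 2** (Two-Sided Overlap within Factors). For every $d$ and $z^d$, the distributions $\pi_b^d(\cdot|z^d)$ and $\pi_e^d(\cdot|z^d)$ have the same support. On it, the largest value of $\pi_e^d/\pi_b^d$ is at most $\kappa$ times the smallest.

The constant $\kappa>1$ is known, and is fixed in all limits. The joint policies may still be nearly singular when $D$ is large. We set

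$$
\ell=\log\kappa,\qquad q=\tanh\frac\ell4=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mu=\frac{2q^2}{1-q^2}=\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}.
$$

Both our upper and lower bounds are governed by the numbers

$$
\Psi_n=\min_{0<\eta<1}\Big(\frac q\eta\Big)^{n}\Big(\frac{1-q^2}{1-\eta^2}\Big)^{T},\qquad n\ge1. \tag{1}
$$

The unique minimiser is $\eta_n=\sqrt{n/(n+2T)}$, and $\eta_n>q$ exactly when $n>\mu T$.

## 4 Method

Consider the policies proportional to $\pi_b^{1-\lambda}\pi_e^{\lambda}$. Derivatives of their value at $\lambda=0$ can be estimated with variance polynomial in $D$. We extrapolate from these derivatives to $\lambda=1$. The Taylor series in $\lambda$ may diverge there, so we first change variable.

**Definition 1** (Tempered Weights). For complex $u$ with $|u|<1$, let $\lambda(u)=\frac4\ell\operatorname{artanh}u$. The tempered weight of a trajectory is

$$
W(u)=\prod_{t=1}^T\frac{\rho(a_t|s_t)^{\lambda(u)}}{\sum_a\pi_b(a|s_t)\,\rho(a|s_t)^{\lambda(u)}},
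$$

where the sums run over the support of $\pi_b(\cdot|s_t)$.

Appendix A shows that the denominators do not vanish. We have $W(0)=1$. Since $\lambda(q)=1$, the ordinary IS weight is $W(q)$.

**Definition 2** (Extrapolated IS). Expand

$$
G(u)=\Big(\frac{1-q^2}{1-u^2}\Big)^TW(u)=\sum_{j\ge0}G_ju^j .
$$

For an integer $n>\mu T$, the extrapolated weight and estimator are

$$
\omega_n=\sum_{j=0}^{n-1}\Big(1-(q/\eta_n)^{2(n-j)}\Big)q^jG_j,\qquad
\hat V_n=\frac12+\frac1N\sum_{i=1}^N\omega_n^{(i)}\Big(J^{(i)}-\frac12\Big).
$$

The weight $\omega_n$ is real and may be negative. It is a polynomial in the logarithm of the ordinary IS weight. Its coefficients require only $\kappa$, $T$ and the first $n-1$ moments of $\log\rho(\cdot|s_t)$ under $\pi_b(\cdot|s_t)$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $D$ and every integer $n>\mu T$,*

$$
\big|\mathbb E[\hat V_n]-V_{\pi_e}\big|\le\tfrac12\Psi_n .
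$$

*Proof Sketch.* Given the initial state, $W(u)$ is a product of $D$ independent complex weights of mean one. Each sub-reward interacts with only one of them. Hence $\mathbb E[G(u)(J-\frac12)]$ obeys a single-factor bound on the whole unit disc, which controls the truncation error. The full proof is in Appendix B.

**Theorem 2.** *Under the same conditions,*

$$
\mathbb V[\hat V_n]\le\frac{n\,e^n\,(2D+1)^{n-1}}{4N}.
$$

*Proof Sketch.* On a circle of radius of order $D^{-1/2}$, the second moment of $W(u)$ is bounded independently of $D$. Each further Taylor coefficient therefore costs one factor of order $D$. The full proof is in Appendix C.

For example, take the sub-policies $(0.5,0.5)$ and $(0.8,0.2)$ used by Rebello et al., repeated over $D$ hidden factors with $T=1$. Then $\kappa=4$, $q=1/3$ and $\mu=1/4$. The ordinary weight has second moment $1.36^D$. The estimator $\hat V_4$ has bias at most $1/27$ and variance $O(D^3/N)$.

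Reward additivity can also be relaxed. Suppose the mean return is a convex combination of $[0,1]$-valued functions, each depending on the trajectories of at most $v$ factors. Both theorems then hold with $vT$ in place of $T$ in Eq. (1) and Definition 2 (see Appendices B and C).

## 5 Lower-Bound Setup

We test the estimator against the best possible one, using the following criterion and family of MDPs.

**Metrics.** The minimax risk $\mathcal R=\mathcal R(N,D,T)$ is the smallest worst-case mean squared error (MSE) over all problems satisfying Assumptions 1 and 2. An estimator may use $\mathcal S,\mathcal A,\pi_b,\pi_e,D,T,\kappa$ and the complete trajectories. There is no bound on $|\mathcal S|$ or $|\mathcal A|$. The constant guess $1/2$ shows that $\mathcal R\le1/4$. The sample complexity $N^*(\varepsilon)$ is the least $N$ with $\mathcal R\le\varepsilon^2$.

**Certificates.** For $p\in[0,1]$, let $p'=\kappa p/(1-p+\kappa p)$. A *certificate of order $n$* consists of a set $\mathcal X\subseteq\{0,\dots,T\}$ and a signed measure $\nu$ on $[0,1]$, of total variation $\|\nu\|\le1$, such that

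$$
\int p^{k+i}(1-p)^{T-k}\,d\nu(p)=0\qquad(k\in\mathcal X,\ 0\le i<n). \tag{2}
$$

Its *gap* is $\Delta=\int\Pr[\mathrm{Bin}(T,p')\in\mathcal X]\,d\nu(p)$.

**The Counting MDP.** Take a certificate $\nu=\sum_{j=1}^mc_j\delta_{p_j}$ with rational $p_j\in(0,1)$, $\sum_j|c_j|\le1$ and $m\le D$. Put $p_d=1/2$ for $d>m$, and let $K$ be a common denominator of the $p_d$. Let $\mathcal A=\{1,\dots,K\}^D$. Let $x^d(a)$ indicate that the $d$-th entry of $a$ is at most $Kp_d$, and put $S(a)=\sum_dx^d(a)$.

In every state, $\pi_b$ is uniform and $\pi_e(a)\propto\kappa^{S(a)}$. The state is the list of past actions, so transitions are deterministic and known. We take $\gamma=1$.

The unknowns are a sign $\pm$ and a permutation $\sigma$ of $\mathcal A$ that preserves $S$. The only reward comes at time $T$. It is Bernoulli with mean $\frac12\pm g$, where

$$
g=\frac12\sum_{j=1}^mc_j\,\mathbf 1\Big\{\sum_{t=1}^Tx^j(\sigma a_t)\in\mathcal X\Big\}. \tag{3}
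$$

Assumptions 1 and 2 hold with the entries of $\sigma a$ as sub-actions, and with $z^d$ the list of past $d$-th sub-actions. The bits $x^d(\sigma a_t)$ are independent, with mean $p_d$ under $\pi_b$ and $p_d'$ under $\pi_e$. Thus $V_{\pi_e}=\frac12\pm\frac\Delta2$.

## 6 Results

**Finding 1.** *The bias of extrapolated IS is unavoidable, up to a polynomial in $n+T$.*

**Theorem 3.** *Let $n\ge1$, $H=n+T$ and $D\ge32H^3$, and put*

$$
I_n=(4H^3/D)^n+Te^{-D/(512H^4)} .
$$

*(a) We have $\displaystyle\mathcal R\ge\frac{\Psi_n^2}{144H^6}\,(1-8NI_n)$.*

*(b) For each $\delta\in(0,1)$ there is a sequence $\Delta_T\to1$, depending only on $\kappa$ and $\delta$, such that $\mathcal R\ge\frac14\Delta_T^2(1-8NI_n)$ whenever $n\le(1-\delta)\mu T$.*

*Proof Sketch.* With $\sigma$ random, the data reveal essentially only the totals $S(a_t)$ and the return. Eq. (2) makes $g$ uncorrelated with all polynomials of degree below $n$ in these totals. A trajectory then carries information of order at most $I_n$ about the sign (Appendix D). Gegenbauer polynomials provide certificates with the required gaps (Appendix E).

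In particular, fix $T$ and $n>\mu T$, and let $D\to\infty$ with $D^{n-1}\ll N\ll D^n$. Theorems 1–3 give

$$
\frac{\Psi_n}{12(n+T)^3}-o(1)\le\sqrt{\mathcal R}\le\frac{\Psi_n}2+o(1).
$$

So every fixed accuracy is reached with polynomially many trajectories, but no fixed power of $D$ drives the error to zero.

**Finding 2.** *At long horizons, evaluation passes abruptly from impossible to accurate.*

**Theorem 4.** *Fix $\alpha>0$. Let $D,T\to\infty$ with $T=D^{o(1)}$, and let $N=\lceil D^{\alpha T}\rceil$. Then $\mathcal R\to1/4$ if $\alpha<\mu$, and $\mathcal R\to0$ if $\alpha>\mu$.*

**Finding 3.** *Extrapolated IS attains the optimal exponent jointly in horizon and accuracy.*

**Theorem 5.** *Fix $\varepsilon_0<1/2$. For $0<\varepsilon\le\varepsilon_0$, let $n^*$ be the least integer $n>\mu T$ with $\Psi_n\le\varepsilon$. Then $N^*(\varepsilon)\le(C_\kappa D)^{n^*}$ for all $D,T,\varepsilon$, with $C_\kappa$ depending only on $\kappa$. Along any sequence of $(D,T,\varepsilon)$ with $n^*\to\infty$ and $n^*=D^{o(1)}$,*

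$$
N^*(\varepsilon)=D^{(1+o(1))\,n^*}.
$$

*Here $n^*\sim\mu T$ if $\log(1/\varepsilon)=o(T)$, and $n^*\sim\log(1/\varepsilon)/\log(1/q)$ if $T$ is fixed.*

Theorems 4 and 5 are proved in Appendix F, together with the following comparison at fixed accuracy.

| Structure used | Estimator | Worst-case trajectories |
|---|---|---|
| Factorisation and non-negative sub-rewards | Decomposed IS | $O\big((1+\mu)^{2T}\big)$ |
| Action factorisation only | Pseudoinverse | $O\big(D(1+\mu)^{2T}\big)$ |
| Existence of a factorisation | Extrapolated IS | $D^{(\mu+o(1))T}$ |
| None | Ordinary IS | $\Theta\big((1+\mu)^{2DT}\big)$ |

The logarithm of the sample size is of order $T$ in the first row, $T\log D$ in the third and $TD$ in the last.

**Finding 4.** *One-sided overlap, which suffices for decomposed IS, does not suffice here.*

Let $T=1$ and $\mathcal A=\{0,1\}^D$. Let $\pi_b$ be uniform, and let $\pi_e$ always choose $\mathbf 0$. In one problem the reward is the first entry of $a$. In another it is the first entry of $\sigma a$, where $\sigma$ swaps $\mathbf 0$ and $\mathbf 1$. Both satisfy Assumption 1 with all sub-action ratios at most $2$, and their values are $0$ and $1$. Their data agree unless $\mathbf 0$ or $\mathbf 1$ is logged. Every estimator therefore has MSE at least $\frac14(1-2^{1-D}N)$ on one of them.

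## 7 Conclusion

A factored action space helps off-policy evaluation even when its factors cannot be identified. Under two-sided overlap, hiding the factors costs $D^\mu$ per time step to leading exponential order, and an explicit reweighting attains this cost.

The upper bounds hold for all $D$ and $T$. We have proved the matching exponent only when $T$ and $\log(1/\varepsilon)$ are $D^{o(1)}$. The lower bounds concern the worst case over large spaces, and particular policy tables may reveal their factorisation. We have also treated the moments of $\log\rho(\cdot|s)$ as exactly computable and have run no simulations. Approximating these moments, and horizons comparable to $D$, are left for future work.

## A Moments of the Tempered Weights

For $|u|<1$, put

$$
A(u)=\frac{|1-u^2|}{1-|u|^2}\ge1,\qquad B(u)=\frac{1+|u|^2}{1-|u|^2}.
$$

**Lemma 1.** *Let $Y$ take values in a real interval of length $\ell$, and let $\lambda=\lambda(u)$. Then $\mathbb Ee^{\lambda Y}\neq0$, and $w=e^{\lambda Y}/\mathbb Ee^{\lambda Y}$ satisfies $\mathbb E|w|\le A(u)$ and $\mathbb E|w|^2\le B(u)^2$.*

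*Proof.* Shifting $Y$ does not change $w$, so assume $|Y|\le\ell/2$. Write $\lambda=x+iy$. Then $|\ell y/2|<\pi/2$ and $u=\tanh(\ell\lambda/4)$. The squared moduli of $\cosh(\ell\lambda/4)$ and $\sinh(\ell\lambda/4)$ are $\frac12(\cosh\frac{\ell x}2\pm\cos\frac{\ell y}2)$. Also $|1-u^2|=|\cosh(\ell\lambda/4)|^{-2}$. These give

$$
\cos\frac{\ell y}2=\frac1{A(u)},\qquad\cosh\frac{\ell x}2=\frac{B(u)}{A(u)}.
$$

Let $Z=e^{xY}$. Then

$$
|\mathbb Ee^{\lambda Y}|\ge\mathbb E[Z\cos(yY)]\ge\mathbb EZ/A(u)>0,
$$

so $|w|\le A(u)Z/\mathbb EZ$. This proves the first bound.

With $c=\ell|x|/2$ we have $(Z-e^{-c})(e^c-Z)\ge0$. Hence $\mathbb EZ^2\le2\cosh c\;\mathbb EZ-1\le\cosh^2c\,(\mathbb EZ)^2$, which proves the second. ∎

By Assumption 1, both the numerator and the denominator in Definition 1 factorise over $d$. Apply Lemma 1 to $Y=\log(\pi_e^d/\pi_b^d)$ under $\pi_b^d(\cdot|z_t^d)$. It follows that $W$ is holomorphic on the unit disc and that $W=\prod_dW^d$, where $W^d$ depends only on $\tau^d=(z_t^d,a_t^d)_{t\le T}$.

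Given $s_1$, the $\tau^d$ are independent, because the abstract process has a product transition kernel and a product policy. Each $W^d$ is a product of $T$ terms to which Lemma 1 applies conditionally on the past. Conditioning backwards in time gives

$$
\mathbb E[W^d|s_1]=1,\qquad\mathbb E\big[|W^d|\,\big|\,s_1\big]\le A(u)^T,\qquad\mathbb E\big[|W^d|^2\,\big|\,s_1\big]\le B(u)^{2T}. \tag{4}
$$

## B Bias of the Extrapolated Estimator

Let $J^d=\sum_t\gamma^{t-1}r^d(z_t^d,a_t^d)$. The mean of $J$ given all states and actions is $\sum_dJ^d$, and it lies in $[0,1]$.

Fix $s_1$, and let $m_d\pm o_d$ be the extreme values of $J^d$ on its support. The joint support of the $\tau^d$ is a product, so the minima can be attained together, as can the maxima. Therefore $|\sum_dm_d-\frac12|\le\frac12-\sum_do_d$. By independence and Eq. (4),

$$
\mathbb E[W(u)(J-\tfrac12)|s_1]=\sum_d\mathbb E[W^d(u)(J^d-m_d)|s_1]+\sum_dm_d-\tfrac12 .
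$$

The modulus of this expression is at most $A(u)^T\sum_do_d+\frac12-\sum_do_d\le\frac12A(u)^T$.

Thus the holomorphic function $F(u)=\mathbb E[G(u)(J-\frac12)]=\sum_jF_ju^j$ satisfies

$$
F(q)=V_{\pi_e}-\tfrac12,\qquad|F(u)|\le\frac12\Big(\frac{1-q^2}{1-|u|^2}\Big)^T. \tag{5}
$$

The damping in Definition 2 is a classical device for approximating bounded analytic functions (Babenko, 1958). Put $\eta=\eta_n$ and $\xi=q/\eta<1$. Then

$$
\begin{aligned}
V_{\pi_e}-\mathbb E\hat V_n&=\sum_{j<n}\xi^{2(n-j)}F_jq^j+\sum_{j\ge n}F_jq^j
=\xi^n\sum_{j\ge0}\xi^{|j-n|}F_j\eta^j\\
&=\xi^n\int_0^{2\pi}F(\eta e^{i\theta})\,e^{-in\theta}\sum_{k\in\mathbb Z}\xi^{|k|}e^{-ik\theta}\,\frac{d\theta}{2\pi}.
\end{aligned}
$$

The last sum is the Poisson kernel, which is positive and has mean one. Eq. (5) bounds the modulus of the whole expression by $\Psi_n/2$. This proves Theorem 1. ∎

For the extension in Section 4, let $f\in[0,1]$ depend on at most $v$ of the $\tau^d$. Eq. (4) gives $|\mathbb E[W(u)(f-\frac12)]|\le\frac12A(u)^{vT}$. This bound passes to convex combinations, and the rest of the proof applies with $vT$ in place of $T$.

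## C Variance of the Extrapolated Estimator

Let $\zeta=q/\sqrt{2D+1}$. The damping coefficients lie in $[0,1]$. By Cauchy–Schwarz and Parseval's identity,

$$
\omega_n^2\le\sum_{j<n}(q/\zeta)^{2j}\sum_{j\ge0}\zeta^{2j}G_j^2\le n(2D+1)^{n-1}\int_0^{2\pi}|G(\zeta e^{i\theta})|^2\frac{d\theta}{2\pi}.
$$

On $|u|=\zeta$ we have $|1-u^2|\ge1-q^2$, so $|G|\le|W|$. This remains true when the exponent in $G$ is $vT$. By independence and Eq. (4),

$$
\mathbb E|W(u)|^2\le B(u)^{2DT}\le\exp\Big(\frac{4DT\zeta^2}{1-\zeta^2}\Big)\le e^{2q^2T}\le e^{\mu T}\le e^n .
$$

Since $|J-\frac12|\le\frac12$, we have $\mathbb V[\hat V_n]\le\mathbb E[\omega_n^2]/(4N)$. This proves Theorem 2. ∎

## D From Certificates to Lower Bounds

**Lemma 2.** *If a certificate of order $n$ has gap $\Delta$ and $D\ge32H^3$, then $\mathcal R\ge\frac14\Delta^2(1-8NI_n)$.*

### D.1 Discretising the Certificate

The polynomials in Eq. (2) have degree below $H$. Let $\Phi(p)$ list a basis of their span, followed by $\Pr[\mathrm{Bin}(T,p')\in\mathcal X]$. This is a continuous vector with at most $H+1$ entries.

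Let $\mathcal C$ be the convex hull of the points $\pm\Phi(p)$ for rational $p\in(0,1)$. It is symmetric, so $0$ lies in its relative interior. Its closure contains $\int\Phi\,d\nu$. Hence $\beta\int\Phi\,d\nu\in\mathcal C$ for every $\beta\in(0,1)$.

Carathéodory's theorem now gives a certificate with gap $\beta\Delta$ and at most $H+2\le2H$ rational atoms. As $\beta$ is arbitrary, it suffices to treat such certificates. We pad with zero coefficients so that $m=2H$, and use the counting MDP. Note that $D\ge8m^2T$.

### D.2 Removing the Action Labels

Draw the sign uniformly, and draw $\sigma$ uniformly among the permutations preserving $S$. The $NT$ logged actions are independent and uniform.

Define an idealised experiment by replacing each image $\sigma a$ in Eq. (3) with a fresh uniform element of the level set of $S$ containing $a$. These replacements are themselves independent and uniform on $\mathcal A$. Given distinct logged actions, the true images have the law of the replacements conditioned to be distinct. The two experiments therefore differ by at most $(NT)^2/K^D$ in total variation.

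Estimates can be clipped to $[0,1]$, so the Bayes risks differ by at most the same amount. We may take $K$ arbitrarily large, so it suffices to bound the idealised risk.

In the idealised experiment, trajectories are independent and the hidden bits $x_t^d$ are independent Bernoulli$(p_d)$. Put $S_t=\sum_dx_t^d$ and $\mathbf S=(S_1,\dots,S_T)$. Given the actions, $J$ is Bernoulli$(\frac12\pm h)$, where $h=\mathbb E[g|\mathbf S]$.

Let $Q_\pm$ be the laws of the data. The Bayes risk is the expected posterior variance. By Cauchy–Schwarz, it satisfies

$$
\frac{\Delta^2}4\sum\frac{2Q_+Q_-}{Q_++Q_-}\ge\frac{\Delta^2}4\Big(\sum\sqrt{Q_+Q_-}\Big)^2=\frac{\Delta^2}4\Big(\mathbb E\sqrt{1-4h^2}\Big)^{2N}\ge\frac{\Delta^2}4(1-8N\,\mathbb Eh^2).
$$

It remains to prove that $\mathbb Eh^2\le I_n$.

### D.3 Vanishing of Low-Order Correlations

Let $X_t=\sum_{j\le m}x_t^j$. For $w_1,\dots,w_T$ near $1$, independence of the bits gives

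$$
\frac{\mathbb E[g\prod_tw_t^{X_t}]}{\mathbb E[\prod_tw_t^{X_t}]}=\frac12\sum_{\substack{y\in\{0,1\}^T\\|y|\in\mathcal X}}\ \sum_{j=1}^mc_j\,p_j^{|y|}(1-p_j)^{T-|y|}\prod_{t=1}^T\frac{w_t^{y_t}}{1+p_j(w_t-1)} .
$$

Expand the last product in the variables $w_t-1$. Each coefficient of total degree $i$ is a polynomial in $p_j$ of degree at most $i$. By Eq. (2), all terms of total degree below $n$ vanish after summing over $j$.

The same then holds for the numerator on the left, whose Taylor coefficients are $\mathbb E[g\prod_t\binom{X_t}{\alpha_t}]$. Hence $g$ is orthogonal to every polynomial in $X_1,\dots,X_T$ of total degree below $n$.

### D.4 Bounding the Remaining Signal

Let $U$ be the uniform law on all $DT$ bits, and let $\Lambda$ be the density of their true law relative to $U$. Then $h=\mathbb E_U[g\Lambda|\mathbf S]/\mathbb E_U[\Lambda|\mathbf S]$.

*Numerator.* For $\alpha\in\{0,\dots,D\}^T$, let $e_\alpha$ be the product over $t$ of the elementary symmetric polynomial of degree $\alpha_t$ in the signs $(2x_t^d-1)_{d\le D}$. Under $U$, these form an orthogonal basis for functions of $\mathbf S$, with squared norms $\prod_t\binom D{\alpha_t}$.

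We have $\mathbb E_U[g\Lambda e_\alpha]=\mathbb E[ge_\alpha]$. The signs with $d>m$ are centred and independent of all other bits, so they drop out of this expectation. What remains of $e_\alpha$ is a polynomial in the $X_t$ of total degree at most $|\alpha|$, bounded in modulus by $\prod_t\binom m{\alpha_t}$.

Now use Section D.3, $|g|\le\frac12$ and $\binom mj/\binom Dj\le(m/D)^j$. We obtain

$$
\mathbb E_U\big[\mathbb E_U[g\Lambda|\mathbf S]^2\big]\le\frac14\sum_{l\ge n}\binom{mT}l\Big(\frac mD\Big)^l\le\frac12\Big(\frac{m^2T}D\Big)^n .
$$

*Denominator.* Let $E$ be the event that $|S_t-D/2|\le D/(8mT)$ for all $t$. Under $U$ and given $S_t$, each pattern of the first $m$ bits at time $t$ has, on $E$, probability at least

$$
\Big(\frac{\min(S_t,D-S_t)-m}D\Big)^m\ge2^{-m}\Big(1-\frac1{2mT}\Big)^m .
$$

Here we used $m\le D/(8mT)$. Since $\Lambda\ge0$ depends only on these bits and has mean one under $U$, on $E$ we have

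$$
\mathbb E_U[\Lambda|\mathbf S]\ge\Big(1-\frac1{2mT}\Big)^{mT}\ge\frac12 .
$$

Under the true law, $|\mathbb ES_t-D/2|\le m/2\le D/(16mT)$. Hoeffding's inequality gives $\Pr(E^c)\le2Te^{-D/(128m^2T^2)}$. Since $|h|\le\frac12$,

$$
\mathbb Eh^2\le\mathbb E_U\Big[\frac{\mathbb E_U[g\Lambda|\mathbf S]^2}{\mathbb E_U[\Lambda|\mathbf S]}\mathbf 1_E\Big]+\frac{\Pr(E^c)}4\le\Big(\frac{m^2T}D\Big)^n+Te^{-D/(128m^2T^2)}\le I_n .
$$

This proves Lemma 2. ∎

## E Construction of the Certificates

### E.1 Gegenbauer Functions

Write $p=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, so that $2\sqrt{p(1-p)}=\sin\theta$. From $\sqrt\kappa=(1+q)/(1-q)$ we get

$$
2\sqrt{p'(1-p')}=\frac{(1-q^2)\sin\theta}{1-2q\cos\theta+q^2}. \tag{6}
$$

For an integer $L\ge1$, define functions $f_j$ by

$$
\Big(\frac{\sin\theta}{1-2u\cos\theta+u^2}\Big)^L=\sum_{j\ge0}f_j(\theta)u^j\qquad(|u|<1). \tag{7}
$$

We use three standard facts about Gegenbauer polynomials (Szegő, 1975, §4.7). First, $f_j$ is $\sin^L\theta$ times a polynomial in $\cos\theta$ of degree exactly $j$. Second, the $f_j$ are orthogonal in $L^2([0,\pi],d\theta)$. Third,

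$$
\|f_j\|_2^2=\frac{\pi\,2^{1-2L}\,\Gamma(j+2L)}{j!\,(j+L)\,\Gamma(L)^2}=\frac{2\pi L^2}{(j+L)(j+2L)}\,4^{-L}\binom{2L}L\binom{j+2L}j .
$$

Let $M_j=\inf_{0<\eta<1}\eta^{-j}(1-\eta^2)^{-L}$. The infimum occurs at $\eta^2=j/(j+2L)$, with $M_0=1$.

The mode of a binomial law with $j+2L$ trials has probability at least $1/(j+2L+1)$. For $j\ge1$ this gives $\binom{j+2L}j\ge M_j^2/(2(j+L))$, and the same bound is trivial for $j=0$. Together with $4^{-L}\binom{2L}L\ge1/(2\sqrt L)$, it yields

$$
\|f_j\|_2^2\ge\frac{\pi L^{3/2}M_j^2}{4(j+L)^3}. \tag{8}
$$

### E.2 Rewarding a Tie: Proof of Theorem 3(a)

Take $L=T$, $k=\lceil T/2\rceil$ and $\mathcal X=\{k\}$. Put $\iota=2k-T\in\{0,1\}$. Then

$$
p^k(1-p)^{T-k}=2^{-T}\sin^T\theta\,\tan^\iota(\theta/2).
$$

By orthogonality, the measure $d\nu=\cot^\iota(\theta/2)f_n(\theta)\,d\theta$ satisfies Eq. (2). Use $p'/(1-p')=\kappa p/(1-p)$, Eqs. (6) and (7), and $2^{-T}\binom Tk\ge1/(2\sqrt T)$. These give

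$$
\int\Pr[\mathrm{Bin}(T,p')=k]\,d\nu=\kappa^{\iota/2}\,2^{-T}\binom Tk(1-q^2)^Tq^n\|f_n\|_2^2\ge\frac{(1-q^2)^Tq^n\|f_n\|_2^2}{2\sqrt T}.
$$

We claim that $\|\nu\|\le\sqrt{2\pi}\,H^{3/2}\|f_n\|_2$. For even $T$ this follows from Cauchy–Schwarz. For odd $T$, write $f_n=\sum_{l=1}^Hb_l\sin l\theta$, where $\sum_lb_l^2=2\|f_n\|_2^2/\pi$. Since $\cot(\theta/2)|\sin l\theta|\le l(1+\cos\theta)$, we have $\|\nu\|\le\pi\sum_ll|b_l|$. Cauchy–Schwarz again gives the claim.

Now $\Psi_n=q^n(1-q^2)^TM_n$. By Eq. (8), the certificate $\nu/\|\nu\|$ has gap

$$
\Delta\ge\frac{T^{1/4}\,\Psi_n}{4\sqrt2\,H^3}\ge\frac{\Psi_n}{6H^3}.
$$

Lemma 2 completes the proof. ∎

### E.3 Rewarding a Near-Tie: Proof of Theorem 3(b)

We may assume $T$ is large, setting $\Delta_T=0$ otherwise. Let $L$ be the largest even integer not exceeding $T-T^{2/3}$, and put

$$
\mathcal X=\{L/2,\dots,T-L/2\},\qquad j_0=\lfloor(1-\delta)\mu T\rfloor+T-L .
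$$

For $n\le(1-\delta)\mu T$, every polynomial in Eq. (2) is $(p(1-p))^{L/2}$ times a polynomial of degree at most $j_0$. It therefore lies in the span of $f_0,\dots,f_{j_0}$.

Let $\theta_*$ correspond to $p_*=1/(1+\kappa)$, for which $p_*'=1/2$. Define

$$
\mathcal K(\theta)=\sum_{j\le j_0}\frac{f_j(\theta_*)f_j(\theta)}{\|f_j\|_2^2},
$$

and let $\nu$ be the unit point mass at $\theta_*$ minus $\mathcal K(\theta)\,d\theta$. This measure annihilates $f_0,\dots,f_{j_0}$, so it satisfies Eq. (2). We show that the correction $\mathcal K$ is negligible.

We have $\cos\theta_*=2q/(1+q^2)$ and $\sin\theta_*=(1-q^2)/(1+q^2)$. For $|u|<1$,

$$
\Big|\frac{\sin\theta_*}{1-2u\cos\theta_*+u^2}\Big|=\frac{1-q^2}{|(1-qu)^2+(u-q)^2|}\le\frac{1-q^2}{|1-qu|^2-|u-q|^2}=\frac1{1-|u|^2}. \tag{9}
$$

Equality requires $(u-q)/(1-qu)$ to have real part zero. This cannot happen for $|u|<q$, because then

$$
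\operatorname{Re}\big[(u-q)(1-q\bar u)\big]\le(|u|-q)(1-q|u|)<0 .
$$

Let $\mu'=(1-\delta/2)\mu$ and $\bar\eta^2=\mu'/(\mu'+2)$. Then $\bar\eta<q$, since $q^2=\mu/(\mu+2)$. By compactness, on $|u|\le\bar\eta$ the bound (9) holds with an extra factor $\beta<1$ depending only on $\kappa$ and $\delta$.

For large $T$ we have $j_0\le\mu'L$, so the radius defining $M_j$ is at most $\bar\eta$ for every $j\le j_0$. Cauchy's estimate in Eq. (7) gives $|f_j(\theta_*)|\le\beta^LM_j$. By Eq. (8),

$$
\|\mathcal K\|_1^2\le\pi\sum_{j\le j_0}\frac{f_j(\theta_*)^2}{\|f_j\|_2^2}\le4(j_0+1)(j_0+L)^3\beta^{2L}\longrightarrow0 .
$$

The certificate $\nu/(1+\|\mathcal K\|_1)$ thus has gap at least

$$
\Delta_T=\frac{\Pr[\mathrm{Bin}(T,\frac12)\in\mathcal X]-\|\mathcal K\|_1}{1+\|\mathcal K\|_1}.
$$

This tends to $1$, because $\mathcal X$ is centred at $T/2$ with half-width at least $T^{2/3}/2$. Lemma 2 completes the proof. ∎

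## F Sample Complexity Guarantees

We use two observations.

1. If $H=D^{o(1)}$, then eventually $D\ge32H^3$, and $I_n\le D^{-(1-o(1))n}$.
2. For fixed $\alpha'>\mu$ there is $c>0$ such that $\Psi_n\le e^{-cT}$ for all $n\ge\alpha'T$.

For the second, take $\eta^2=\alpha'/(\alpha'+2)>q^2$ in Eq. (1). This $\eta$ is the unique minimiser of $(q/\eta)^{\alpha'}(1-q^2)/(1-\eta^2)$, a function that equals $1$ at $\eta=q$.

### F.1 Proof of Theorem 4

If $\alpha>\mu$, choose $\alpha'\in(\mu,\alpha)$ and $n=\lceil\alpha'T\rceil$. The bias of $\hat V_n$ tends to zero by Theorem 1. Its variance is at most $D^{(\alpha'-\alpha+o(1))T}\to0$ by Theorem 2.

If $\alpha<\mu$, choose $\alpha'\in(\alpha,\mu)$ and $n=\lfloor\alpha'T\rfloor$. Then $NI_n\to0$, and Theorem 3(b) gives $\mathcal R\to1/4$. ∎

### F.2 Proof of Theorem 5

*Upper bound.* By Theorems 1 and 2, $\hat V_{n^*}$ has MSE at most $\varepsilon^2$ once

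$$
N\ge n^*e^{n^*}(2D+1)^{n^*-1}/(3\varepsilon^2).
$$

Since $q<\eta_{n^*}<1$, we have $\varepsilon\ge\Psi_{n^*}\ge q^{n^*}$. Hence $N^*\le(C_\kappa D)^{n^*}$.

*Lower bound.* Fix $\delta\in(0,1/4)$ and suppose $N\le D^{(1-4\delta)n^*}$. For $n\le n^*$ we have $H\le(1+1/\mu)n^*=D^{o(1)}$. We show that eventually $\mathcal R>\varepsilon^2$, by splitting the sequence into two cases.

*Case 1: $\mu T\ge(1-2\delta)n^*$.* Take $n=\lfloor(1-\delta)\mu T\rfloor\ge(1-3\delta)n^*-1$. Then $T\to\infty$ and $NI_n\to0$. Theorem 3(b) gives $\mathcal R\to1/4>\varepsilon_0^2$.

*Case 2: $\mu T<(1-2\delta)n^*$.* Take $n=\lceil(1-\delta)n^*\rceil\ge(1+\delta)\mu T$. Then $q/\eta_n\le\beta$ for some $\beta<1$ depending only on $\kappa$ and $\delta$. Eventually $n\le n^*-1$. Using the minimality of $n^*$, and then $\eta=\eta_n$ in Eq. (1), we get

$$
\varepsilon<\Psi_{n^*-1}\le\beta^{\,n^*-1-n}\,\Psi_n\le\beta^{\,\delta n^*-2}\,\Psi_n .
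$$

So $\Psi_n/(\varepsilon H^3)\to\infty$. Since $NI_n\to0$, Theorem 3(a) gives $\mathcal R>\varepsilon^2$ eventually.

As $\delta$ is arbitrary, $N^*\ge D^{(1-o(1))n^*}$.

*Asymptotics of $n^*$.* If $\log(1/\varepsilon)=o(T)$, the second observation gives $n^*\sim\mu T$. For fixed $T$, the formula

$$
\Psi_n=q^n(1-q^2)^T\Big(1+\frac{2T}n\Big)^{n/2}\Big(1+\frac n{2T}\Big)^T
$$

gives $n^*\sim\log(1/\varepsilon)/\log(1/q)$. ∎

### F.3 The Other Rows of the Table

Let $\rho^d=W^d(q)$. Since $B(q)=1+\mu$, Eq. (4) gives $\mathbb E[(\rho^d)^2|s_1]\le(1+\mu)^{2T}$.

*Decomposed IS* averages $\sum_d\rho^dJ^d$, which is unbiased. For non-negative sub-rewards, $\sum_d\max J^d\le1$ given $s_1$. Minkowski's inequality then bounds the second moment by $(1+\mu)^{2T}$.

*The pseudoinverse weight* is $1+\sum_d(\rho^d-1)$. It needs only the action factorisation, because the sub-policies are marginals of the known policies. By conditional independence, it gives an unbiased estimate and has second moment at most $D(1+\mu)^{2T}$.

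*The ordinary weight* has second moment at most $(1+\mu)^{2DT}$. Equality holds for binary factors with behaviour probability $1/(1+\kappa)$ and evaluation probability $1/2$. If the return is an independent fair coin, the variance of IS is then of order $(1+\mu)^{2DT}/N$.
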